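\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\hank}{Hankel}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\lmax}{\lambda_{\max}}

\title{Regret-Optimal LQR Control with Random Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study LQR control of linear systems whose matrices are random and time-varying. A causal controller is compared with the best controller that knows the disturbance in advance, and we minimize the worst-case difference in expected cost per unit of disturbance energy. For constant matrices, Sabag, Lale, Goel and Hassibi showed that the optimal regret is the largest eigenvalue of a product of two Gramians. We extend their theorem to random matrices, with no independence, stationarity or Markov assumption. The optimal regret over all nonlinear policies is again given by such an eigenvalue, but one Gramian must now be optimized over the solutions of a conditional Lyapunov inequality. The optimum is attained by the stochastic LQR law plus an explicit filter of the same order as the plant. The Hankel-norm formula behind the deterministic result fails in this setting: over a horizon $T$ it can underestimate the regret by a factor of order $\log^2T$, and this order is sharp. For Markov jump systems, we give finite semidefinite programs that approximate the optimal regret to any accuracy, and a single-eigenvalue formula for disturbances that do not react to the jumps.
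\end{abstract}

\section{Introduction}
This paper studies \emph{regret minimization} for linear systems with random dynamics. Such systems arise when actuator commands are lost, components fail, or gains fluctuate. Their classical theory has two branches. Stochastic LQR minimizes the expected cost under a known noise model \cite{bismut,costa}, and stochastic $\mathcal H_\infty$ control guards against all disturbances of bounded expected energy \cite{HP}. Neither measures a controller against what could have been done had the disturbance been known.

For constant matrices, that comparison was made exact by Sabag, Lale, Goel and Hassibi \cite{SLGH}. They reduced it to a Nehari problem \cite{nehari} and proved that the optimal regret is $\lmax(Z\Pi)$, where $Z$ and $\Pi$ solve two Lyapunov equations. Their optimal controller adds an $n$-th order filter to the LQR law, where $n$ is the state dimension.

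The framework has since been extended to known time-varying systems, where the optimal regret is found by bisection \cite{GH}, to general weights and the competitive ratio \cite{CR}, to partial observations \cite{PO}, to preview \cite{preview}, and to finite-state systems \cite{finite}. Less is known when the dynamics are uncertain. Liu and Seiler \cite{LS} treat norm-bounded uncertainty by robust synthesis against a nominal benchmark. The closest work is that of Martin et al.\ \cite{martin}, who consider random time-varying systems and a benchmark that also foresees the system matrices. They optimize linear finite-horizon policies over sampled scenarios and obtain probabilistic guarantees. To our knowledge, the following question has not been answered:
\begin{center}
\emph{What replaces $\lmax(Z\Pi)$ when the plant itself is random?}
\end{center}

We answer it for the benchmark that knows the disturbance but learns the plant at the same pace as the controller. Our main result gives the optimal regret and an optimal controller for an arbitrary filtration. It covers multiplicative noise, packet losses and Markov jumps, and it reduces to \cite[Th.~4]{SLGH} for constant matrices.

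The main difficulty is the lower bound. For a deterministic plant, a worst-case disturbance stays at zero and then starts abruptly, and the optimal regret is incurred before the controller has seen anything. We show that this is false for random plants, by an unbounded factor. The adversary can do much better by revealing a hidden vector gradually, in directions that depend on the history of the plant. We construct such an adversary by convex duality.

Section~\ref{sec:setting} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:example} works out an example, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{The Setting and Problem Formulation}\label{sec:setting}
We first define the control problem and then rewrite it as a prediction problem.

\subsection{Notation}
All matrices are real. The transpose, pseudo-inverse and Frobenius norm of $M$ are $M^*$, $M^\dagger$ and $\|M\|_F$. A symmetric matrix splits into its positive and negative parts as $M=M_+-M_-$. We write $|x|$ for the Euclidean norm and $|x|_M^2=x^*Mx$. We fix a filtration $(\cF_t)_{t\ge0}$, put $\E_t=\E[\,\cdot\mid\cF_t]$, and set $\|w\|^2=\E\sum_{t\ge0}|w_t|^2$ for a random sequence $w$. Relations between random variables hold almost surely.

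\subsection{The state-space setting}
The system and its cost are
\begin{align}
x_{t+1}&=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad x_0=0\in\mathbb R^n,\\
\cost(u;w)&=\E\sum_{t\ge0}\big(|x_t|^2_{Q_t}+|u_t|^2_{R_t}\big).
\end{align}
Here $\cF_t$ is the information about the plant available at time $t$. The weights $Q_t,R_t\succ0$ are $\cF_t$-measurable. The matrices $A_t,B_{u,t},B_{w,t}$ are $\cF_{t+1}$-measurable, so they need not be known when $u_t$ is chosen. Their probability law is known.

We assume that $\E_t\|A_t\|^2$, $\E_t\|B_{u,t}\|^2$, $B_{w,t}$, $Q_t^{\pm1}$ and $R_t^{\pm1}$ are uniformly bounded. We also assume that the Riccati recursion
\begin{equation}\label{eq:ric}
\begin{gathered}
P_t=Q_t+\E_t[A_t^*P_{t+1}A_t]-K_t^*S_tK_t,\\
S_t=R_t+\E_t[B_{u,t}^*P_{t+1}B_{u,t}],\qquad K_t=S_t^{-1}\E_t[B_{u,t}^*P_{t+1}A_t]
\end{gathered}
\end{equation}
has a uniformly bounded solution $P_t\succeq0$. For constant matrices this is stabilizability of $(A,B_u)$. It holds automatically on a finite horizon, that is, when the system matrices vanish after a fixed time. The stochastic LQR law is $u_t=-K_tx_t$.

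A \emph{disturbance} is a sequence with $w_t$ being $\cF_{t+1}$-measurable and $\|w\|<\infty$. It is thus a rule that may react to the history of the plant. A \emph{strictly causal policy} $\pi$ chooses $u_t$ as a jointly measurable function of the information $\cF_t$ and the realized values $w_0,\dots,w_{t-1}$. It may be nonlinear. The \emph{benchmark} is given the entire rule $w$ and pays
\[
\opt(w)=\min\{\cost(u;w):\ u_t\text{ is $\cF_t$-measurable for all }t\}.
\]
It does at least as well as every policy on every disturbance. When the filtration is trivial it is the non-causal controller of \cite{SLGH}. A benchmark of a similar kind, which knows the law of the disturbance, is used in \cite{FB}.

\begin{problem}[Regret-optimal control]\label{prob:control}
Let $\regret(\pi)$ be the least $\gamma^2$ such that
\begin{equation}\label{eq:regdef}
\cost(\pi;w)-\opt(w)\le\gamma^2\|w\|^2\quad\text{for all disturbances }w.
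\end{equation}
Compute $\regret=\inf_\pi\regret(\pi)$ over strictly causal policies, and find a minimizer.
\end{problem}
For a linear policy, $\regret(\pi)$ is the largest cost difference over $\|w\|\le1$. For nonlinear policies, \eqref{eq:regdef} is the form used in the proof of \cite[Th.~3]{SLGH}.

\subsection{The regret in operator form}
Define the $\cF_{t+1}$-measurable matrices
\begin{equation}\label{eq:FGH}
F_t=(A_t-B_{u,t}K_t)^*,\qquad G_t=P_{t+1}B_{w,t},\qquad H_t=-S_t^{-1/2}B_{u,t}^*,
\end{equation}
and the linear operator $w\mapsto\tau$ given by
\begin{equation}\label{eq:tau}
y_t=\E_{t+1}\sum_{s\ge t}F_{t+1}\cdots F_sG_sw_s,\qquad \tau_t=\E_t[H_ty_t],
\end{equation}
where an empty product is $I$. The next result is a standard completion of squares, proved in Appendix~\ref{app:bench}.

\begin{theorem}[The benchmark controller]\label{th:bench}
There are constants $c$ and $\rho<1$ such that, for all $t$ and $k$,
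\begin{equation}\label{eq:stable}
\|G_t\|\le c,\qquad \E_t\|H_t\|^2\le c,\qquad \E_t\|F_t\cdots F_{t+k-1}\|^2\le c\rho^k,
\end{equation}
and $\E_t[F_tP_{t+1}F_t^*]\preceq\rho P_t$. With $v_t=S_t^{1/2}(u_t+K_tx_t)$, every adapted input satisfies
\[
\cost(u;w)-\opt(w)=\|v-\tau\|^2.
\]
\end{theorem}

\subsection{The stochastic Nehari problem}
Strictly causal policies for $u$ and for $v$ determine each other. Problem~\ref{prob:control} is therefore an instance of the following problem, in which the dimensions may also depend on $t$.

\begin{problem}[Stochastic Nehari problem]\label{prob:nehari}
Given $\cF_{t+1}$-measurable matrices $(F_t,G_t,H_t)$ satisfying \eqref{eq:stable}, find the least $\gamma^2$ for which some strictly causal policy $v$ achieves $\|v-\tau\|^2\le\gamma^2\|w\|^2$ for all disturbances.
\end{problem}
By \eqref{eq:stable} and Cauchy--Schwarz, the maps $w\mapsto y$ and $w\mapsto\tau$ are bounded. The policy $v=0$ then shows that the value is finite.

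\section{Main Results}\label{sec:main}
We give the general solution, compare it with the Hankel-norm formula, and then specialize it to Markov jump systems.

\subsection{The optimal regret and controller}
The first Gramian is
\begin{equation}\label{eq:Pi}
\Pi_t=\E_{t+1}\sum_{s\ge t}(F_{t+1}\cdots F_sG_s)(F_{t+1}\cdots F_sG_s)^*.
\end{equation}
It is bounded and solves the backward Lyapunov recursion
\[
\Pi_t=G_tG_t^*+\Gamma_{t+1},\qquad \Gamma_t=\E_t[F_t\Pi_tF_t^*].
\]
The second Gramian is defined by an inequality. Call a sequence of $\cF_{t+1}$-measurable matrices $Z_t\succeq0$, with $Z_{-1}=0$, \emph{admissible} if
\begin{equation}\label{eq:adm}
\big|\E_t[H_ty]\big|^2+\big|\E_t[F_ty]\big|^2_{Z_{t-1}}\le\E_t|y|^2_{Z_t}
\end{equation}
for all $t\ge0$ and all $y=\Pi_t^{1/2}a$, where $a$ is $\cF_{t+1}$-measurable and $\E_t|a|^2<\infty$. This constraint is affine in $Z$. It is a history-dependent, discrete-time relative of the ``type II'' Gramian inequality from stochastic model reduction \cite{BDR}.

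\begin{theorem}[Regret-optimal control with random dynamics]\label{th:main}
The optimal regret over all strictly causal policies is
\begin{equation}\label{eq:main}
\regret=\min_{Z\ \mathrm{admissible}}\ \sup_{t\ge0}\ \esssup\,\lmax(Z_t\Pi_t).
\end{equation}
Let $\gamma>0$, and let $Z$ be admissible with $\lmax(Z_t\Pi_t)\le\gamma^2$ for all $t$. Then the linear controller
\begin{equation}\label{eq:controller}
\begin{aligned}
u_t&=-K_tx_t+S_t^{-1/2}v_t,\qquad v_t=\E_t[H_t\Pi_tF_t^*]\,\xi_t,\\
\xi_{t+1}&=F_t^*\xi_t+L_t\,(w_t-G_t^*F_t^*\xi_t),\qquad \xi_0=0\in\mathbb R^n,
\end{aligned}
\end{equation}
with gain
\begin{equation}\label{eq:gain}
L_t=Z_t^{1/2}\big(\gamma^2I-Z_t^{1/2}\Gamma_{t+1}Z_t^{1/2}\big)^\dagger Z_t^{1/2}G_t,
\end{equation}
has regret at most $\gamma^2$. In particular, a minimizer of \eqref{eq:main} yields a regret-optimal controller. If the minimum is zero, $v=0$ is optimal. The same formula and the same $v$ solve every instance of Problem~\ref{prob:nehari}.
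\end{theorem}

The filter uses $w_t$ only through $B_{w,t}w_t=x_{t+1}-A_tx_t-B_{u,t}u_t$. As in \cite{SLGH}, it can therefore be run from the observed states. When there is no randomness, the minimization is explicit.

\begin{corollary}[Deterministic systems]\label{cor:det}
If the filtration is trivial, then $\regret=\sup_t\lmax(Z_t\Pi_t)$, where
\begin{equation}\label{eq:detZ}
Z_t=F_t^*Z_{t-1}F_t+H_t^*H_t,\qquad Z_{-1}=0.
\end{equation}
For constant matrices, $\regret=\lmax(Z\Pi)$ with $Z=F^*ZF+H^*H$ and $\Pi=F\Pi F^*+GG^*$.
\end{corollary}
\begin{proof}
The solution of \eqref{eq:detZ} is admissible. Since $F_t$ maps the range of $\Pi_t$ into that of $\Pi_{t-1}$, induction shows that every admissible sequence dominates it on the range of $\Pi_t$. For constant matrices it increases to $Z$.
\end{proof}

For constant matrices, the constant sequence $Z$ is also a minimizer, and \eqref{eq:controller}, written in the variable $F^*\xi_t$, is the controller of \cite[Th.~4]{SLGH}. The matrix inverted there can be singular, for example when $HG=0$ and $F^2=0$. The gain \eqref{eq:gain} covers these cases too. For known time-varying systems, Corollary~\ref{cor:det} removes the bisection of \cite{GH}. That case can also be deduced from Arveson's distance formula \cite{arveson,DV}.

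\begin{remark}[Timing]
Theorem~\ref{th:main} also covers disturbances that must be $\cF_t$-measurable. Put $M_t=[F_t^*\ H_t^*]^*$ and split step $t$ of Problem~\ref{prob:nehari} in two. The first half reveals nothing about the plant and has the triple $([I\ 0],\ \E_t[M_tG_t],\ [0\ I])$. The second half reveals $\cF_{t+1}$ and has the triple $(M_t,0,0)$.
\end{remark}

\subsection{Failure of the Hankel-norm formula}
Let $\sigma$ be the first time at which $w_t\ne0$, which is in general random. A policy with finite regret must play $v=0$ when $w=0$, so it plays $v_t=0$ for $t\le\sigma$. Hence
\begin{equation}\label{eq:hank}
\regret\ \ge\ \hank:=\sup_{\|w\|=1}\ \E\sum_{t\le\sigma}|\tau_t|^2.
\end{equation}
This is the lower bound of \cite{SLGH}, strengthened by letting the starting time depend on the plant. When there is no randomness, it is an equality by Corollary~\ref{cor:det}.

\begin{theorem}[The Hankel gap]\label{th:gap}
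Let $T\ge2$. Every system with $B_{w,t}=0$ for $t\ge T$ satisfies
\[
\regret\le(1+\lceil\log_2T\rceil)^2\hank.
\]
There is such a system, with constant $A,B_u,Q,R$ and independent $B_{w,t}$, for which
\[
\hank\le24\qquad\text{and}\qquad\regret\ge\tfrac14\ln^2(T/2).
\]
\end{theorem}
Thus the Hankel norm does not determine the regret of a random plant, even up to a constant. In operator theory, distance formulas are known to fail for some information patterns that are not totally ordered \cite{DP}. Theorem~\ref{th:gap} shows that this occurs for a single controller with perfect recall.

\subsection{Markov jump systems}
Let $\theta_t$ be a stationary irreducible Markov chain on a finite set, with transition probabilities $p_{ij}$ and distribution $\mu$. Let $\cF_t$ be generated by $\theta_0,\dots,\theta_t$. Suppose that the system matrices are functions of $(\theta_t,\theta_{t+1})$ and that $Q_t,R_t,P_t$ are functions of $\theta_t$, so that \eqref{eq:ric} is the usual set of coupled Riccati equations \cite{costa}. Write $F_{ij},G_{ij},H_{ij}$ for the values of \eqref{eq:FGH}.

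Let $\gamma_k^2$ be the value of \eqref{eq:main} when $Z_t$ is a fixed function of $(\theta_{t-k+1},\dots,\theta_{t+1})$ and \eqref{eq:adm} is imposed along every path of positive probability. This is a finite semidefinite program. Path-dependent inequalities of this kind were used for $\mathcal H_\infty$ control by Lee and Dullerud \cite{LD}.

For disturbances fixed in advance we need three linear maps. For arrays $y=(y_{ij})$ indexed by the pairs with $p_{ij}>0$, define
\[
(\mathbf Fy)_{ij}=\sum_lp_{jl}F_{jl}y_{jl},\qquad(\mathbf Gw)_{ij}=G_{ij}w,\qquad(\mathbf Hy)_i=\sqrt{\mu_i}\sum_jp_{ij}H_{ij}y_{ij}.
\]

\begin{theorem}[Markov jump systems]\label{th:markov}
(a) Let $a=\max\lmax(\Pi_t^\dagger P_{t+1})$ and $b=\max\lmax(\Pi_tP_{t+1}^{-1})$, with the maxima taken over the transitions of the chain. For all $k\ge1$,
\[
\regret\le\gamma_k^2\le\Big(1+\frac{ab\rho}{(1-\rho)k}\Big)\regret.
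\]
If $n=1$, then $\gamma_1^2=\regret$.

(b) If \eqref{eq:regdef} is required only for deterministic sequences $w$, the optimal regret is $\lmax(\mathbf Z\mathbf\Pi)$, where
\[
\mathbf Z=\mathbf F^*\mathbf Z\mathbf F+\mathbf H^*\mathbf H,\qquad\mathbf\Pi=\mathbf F\mathbf\Pi\mathbf F^*+\mathbf G\mathbf G^*.
\]
An optimal controller runs the filter \eqref{eq:controller} for $(\mathbf F,\mathbf G,\mathbf H)$, with output $\mathbf v_t$, and plays $v_t=\mu_i^{-1/2}(\mathbf v_t)_i$ when $\theta_t=i$.
\end{theorem}

\section{A Numerical Example}\label{sec:example}
Consider a scalar system in which the pairs $(A_t,B_{u,t})$ are identically distributed and independent of $\cF_t$, while $Q$, $R$ and $B_w\neq0$ are constant. Then $\Pi=G^2/(1-\E F^2)$ is constant. Replacing an optimal $Z_t$ by its supremum over time and outcomes preserves \eqref{eq:adm}, so we may take $Z$ constant. Now \eqref{eq:adm} says that the second-moment matrix of $(F,H/\sqrt Z)$ is at most $I$. A Schur complement gives
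\begin{equation}\label{eq:scalar}
\regret=\frac{G^2}{1-\E F^2}\left(\E H^2+\frac{(\E[FH])^2}{1-\E F^2}\right).
\end{equation}

Take an integrator that loses half of its commands: $x_{t+1}=x_t+\delta_tu_t+w_t$, with fair coins $\delta_t\in\{0,1\}$, $Q=1/2$ and $R=1$. Then $P=S=G=2$, $K=1/2$, $\Pi=32/3$ and $Z=1/3$. The optimal regret is $32/9\approx3.56$, and it is attained by
\[
u_t=-\tfrac12x_t-\tfrac23w_{t-1}.
\]
The LQR law has regret at least $8$, as long constant disturbances show. Against deterministic disturbances the optimum falls to $128/49\approx2.61$, by Corollary~\ref{cor:det} applied to $(\E F,G,\E H)$. Simply averaging the Lyapunov equation, as in $Z=\E[F^2]Z+\E[H^2]$, would give $64/9$, which is twice the true value.

\section{Proofs}\label{sec:proofs}
We prove Theorem~\ref{th:main} for Problem~\ref{prob:nehari} in two lemmas, and then prove Theorems~\ref{th:gap} and~\ref{th:markov}.

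\subsection{The controller (upper bound in Theorem~\ref{th:main})}
\begin{lemma}\label{lem:upper}
If $\gamma>0$, $Z$ is admissible and $\lmax(Z_t\Pi_t)\le\gamma^2$ for all $t$, then \eqref{eq:controller} gives $\|v-\tau\|\le\gamma\|w\|$.
\end{lemma}
\begin{proof}
Dividing $H$ by $\gamma$ and $Z$ by $\gamma^2$, we may assume $\gamma=1$. Put $g_t=\E_t[F_ty_t]$, so that $y_t=G_tw_t+g_{t+1}$. By Cauchy--Schwarz in \eqref{eq:tau} and \eqref{eq:Pi}, the vectors $y_t$ and $g_t$ lie in the ranges of $\Pi_t$ and $\Gamma_t$, and
\begin{equation}\label{eq:CS}
|y_t|^2_{\Pi_t^\dagger}\le\E_{t+1}\sum_{s\ge t}|w_s|^2,\qquad|g_t|^2_{\Gamma_t^\dagger}\le\E_t\sum_{s\ge t}|w_s|^2.
\end{equation}
Define $d_t=g_t-\Gamma_t\xi_t$ and the potential
\[
V_t=2g_t^*\xi_t-|\xi_t|^2_{\Gamma_t}+|d_t|^2_{Z_{t-1}}
=|g_t|^2_{\Gamma_t^\dagger}-|d_t|^2_{\Gamma_t^\dagger}+|d_t|^2_{Z_{t-1}}.
\]
Then $V_0=0$. For $t\ge1$ we have $\Gamma_t\preceq\Pi_{t-1}$, hence $\lmax(Z_{t-1}\Gamma_t)\le1$. Since $d_t$ lies in the range of $\Gamma_t$, \eqref{eq:CS} gives
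\begin{equation}\label{eq:Vbound}
V_t\le\E_t\sum_{s\ge t}|w_s|^2.
\end{equation}

\emph{Step 1: the plant is revealed.} Let $\eta=F_t^*\xi_t$ and $\varepsilon=y_t-\Pi_t\eta$. Then $\tau_t-v_t=\E_t[H_t\varepsilon]$ and $d_t=\E_t[F_t\varepsilon]$. By \eqref{eq:CS}, $\varepsilon$ is a valid test vector in \eqref{eq:adm}, so
\begin{equation}\label{eq:step1}
|v_t-\tau_t|^2+V_t\le\E_t[V_t'],\qquad V_t':=2y_t^*\eta-|\eta|^2_{\Pi_t}+|\varepsilon|^2_{Z_t}.
\end{equation}

\emph{Step 2: the disturbance is revealed.} Write $Z,G,L,\Gamma,d$ for $Z_t,G_t,L_t,\Gamma_{t+1},d_{t+1}$. The condition $\lmax(Z\Pi_t)\le1$ reads
\[
N:=I-Z^{1/2}\Gamma Z^{1/2}\succeq Z^{1/2}GG^*Z^{1/2}.
\]
Thus the range of $Z^{1/2}G$ lies in that of $N$, and
\begin{equation}\label{eq:Lfacts}
(I-Z\Gamma)L=ZG,\qquad G^*L=G^*Z^{1/2}N^\dagger Z^{1/2}G\preceq I.
\end{equation}
Let $\nu=w_t-G^*\eta$ and $\kappa=L\nu$. Then $\xi_{t+1}=\eta+\kappa$ and $\varepsilon=G\nu+\Gamma\kappa+d$, while \eqref{eq:Lfacts} gives $Z(G\nu+\Gamma\kappa)=\kappa$. Expanding,
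\begin{align*}
2y_t^*\eta-|\eta|^2_{\Pi_t}-|w_t|^2&=2g_{t+1}^*\xi_{t+1}-|\xi_{t+1}|^2_\Gamma-2d^*\kappa-|\kappa|^2_\Gamma-|\nu|^2,\\
|\varepsilon|_Z^2&=|d|_Z^2+2d^*\kappa+|\kappa|^2_\Gamma+\nu^*G^*L\nu.
\end{align*}
Adding these and using \eqref{eq:Lfacts} yields $V_t'\le V_{t+1}+|w_t|^2$.

Together with \eqref{eq:step1}, this gives $|v_t-\tau_t|^2+V_t\le\E_t[V_{t+1}+|w_t|^2]$. By induction and \eqref{eq:Vbound}, each $V_t$ is integrable. Summing, we get for every $T$
\[
\E\sum_{t<T}|v_t-\tau_t|^2\le\E V_T+\E\sum_{t<T}|w_t|^2\le\|w\|^2.\qedhere
\]
\end{proof}

\subsection{Optimality among all policies (lower bound in Theorem~\ref{th:main})}
The proof randomizes the disturbance with Gaussian variables, a familiar device in minimax linear-quadratic problems. Related linearity results for static teams appear in \cite{GBR}.

\begin{lemma}\label{lem:lower}
Let $\gamma\ge0$. If no admissible $Z$ has $\lmax(Z_t\Pi_t)\le\gamma^2$ for all $t$, then the value of Problem~\ref{prob:nehari} is strictly larger than $\gamma^2$.
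\end{lemma}
\begin{proof}
\emph{Step 1: normalization.} Write $\Pi^{\dagger/2}=(\Pi^\dagger)^{1/2}$, and set $\tilde F_0=0$ and
\[
\tilde F_t=\Pi_{t-1}^{\dagger/2}F_t\Pi_t^{1/2}\ \ (t\ge1),\qquad\tilde G_t=\Pi_t^{\dagger/2}G_t,\qquad\tilde H_t=H_t\Pi_t^{1/2}.
\]
By \eqref{eq:Pi}, the range of $F_{t+1}\cdots F_sG_s$ lies in that of $\Pi_t$. It follows that $\tilde F_{t+1}\cdots\tilde F_s\tilde G_s=\Pi_t^{\dagger/2}F_{t+1}\cdots F_sG_s$. The new triple therefore has $\tilde y_t=\Pi_t^{\dagger/2}y_t$ and the same $\tau_t$. Its Gramian is the orthogonal projector $\tilde\Pi_t$ onto the range of $\Pi_t$, and
\begin{equation}\label{eq:coiso}
\tilde G_t\tilde G_t^*+\E_{t+1}[\tilde F_{t+1}\tilde F_{t+1}^*]=\tilde\Pi_t.
\end{equation}

\emph{Step 2: a dual certificate.} Let $\mathcal W$ be the set of sequences of $\cF_{t+1}$-measurable matrices with $0\preceq W_t\preceq\gamma^2I$, and put $W_{-1}=0$. This set is convex, and it is compact in the product of the weak-$*$ topologies of $L^\infty$. For a square-integrable $\cF_{t+1}$-measurable vector $a$ in the range of $\Pi_t$, the function
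\[
\varphi_{t,a}(W)=\E\Big[|a|^2_{W_t}-\big|\E_t[\tilde F_ta]\big|^2_{W_{t-1}}-\big|\E_t[\tilde H_ta]\big|^2\Big]
\]
is affine and continuous. Suppose that some $W\in\mathcal W$ made all these functions nonnegative. Multiplying $a$ by indicators of events in $\cF_t$ would then show that $Z_t=\Pi_t^{\dagger/2}W_t\Pi_t^{\dagger/2}$ is admissible, contrary to the hypothesis.

By compactness, there are finitely many $\varphi_{t,a}$ that cannot all be nonnegative on $\mathcal W$. Their joint image is compact, convex and disjoint from the nonnegative orthant. Some nonnegative combination of them is therefore negative on all of $\mathcal W$. Absorb the coefficients into the vectors $a$, and collect those with index $t$ as the columns of a matrix $Y_t$, using a zero column if there are none. Choose $T$ with $Y_t=0$ for $t\ge T$, and define
\[
J_t=\E_t[\tilde F_tY_t],\qquad D_t=Y_tY_t^*-J_{t+1}J_{t+1}^*.
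\]
The combination equals $\sum_t\E\tr(W_tD_t)-\sum_t\E\|\E_t[\tilde H_tY_t]\|_F^2$. Taking $W_t$ to be $\gamma^2$ times the projector onto the positive eigenspace of $D_t$ gives
\begin{equation}\label{eq:cert}
\sum_{t<T}\E\big\|\E_t[\tilde H_tY_t]\big\|_F^2>\gamma^2\sum_{t<T}\E\tr(D_t)_+.
\end{equation}

We may assume $D_t\succeq0$. To arrange this, for $t=T-1,\dots,0$ in turn, append the columns of $(D_t)_-^{1/2}$ to $Y_t$. They are square-integrable and lie in the range of $\Pi_t$. This replaces $D_t$ by $(D_t)_+$, can only decrease $D_{t-1}$ in the semidefinite order, and can only increase the left side of \eqref{eq:cert}. Hence \eqref{eq:cert} is preserved.

\emph{Step 3: splitting a hidden Gaussian vector.} The matrix $C_t=[D_t^{1/2}\ \ J_{t+1}]$ satisfies $C_tC_t^*=Y_tY_t^*$. So $U_t=C_t^\dagger Y_t$ satisfies $C_tU_t=Y_t$, and $U_tU_t^*=C_t^\dagger C_t$ is a projector. Take independent standard Gaussian vectors $\zeta_0,\omega_0,\dots,\omega_{T-1}$, independent of the whole filtration, and call them the \emph{seed}. For $t<T$ define
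\[
\begin{bmatrix}\chi_t\\ \zeta_{t+1}\end{bmatrix}=U_t\zeta_t+(I-U_tU_t^*)\omega_t,\qquad\alpha_t=D_t^{1/2}\chi_t.
\]
Multiplying by $C_t$ gives
\begin{equation}\label{eq:split}
Y_t\zeta_t=\alpha_t+J_{t+1}\zeta_{t+1}.
\end{equation}
Two properties follow by induction. For a fixed seed, $\zeta_t$ is bounded and $\cF_t$-measurable, and $\alpha_t$ is square-integrable and $\cF_{t+1}$-measurable. For a fixed realization of the plant, $\chi_0,\dots,\chi_{t-1},\zeta_t$ are independent standard Gaussian vectors.

\emph{Step 4: the disturbance.} With $\beta_{-1}=0$ and $\alpha_t=0$ for $t\ge T$, let
\[
\beta_t=\tilde F_t^*\beta_{t-1}+\alpha_t,\qquad w_t=\tilde G_t^*\beta_t.
\]
Since the Gramian is $\tilde\Pi_t$, the part of $w$ generated by $\alpha_t$ has energy $\E|\alpha_t|^2$. Each seed thus defines a disturbance. Cross terms vanish when we average over the seed, so
\begin{equation}\label{eq:energy}
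\E_{\rm seed}\|w\|^2=\sum_{t<T}\E\tr D_t.
\end{equation}
We claim that, for each seed and each $t<T$,
\begin{equation}\label{eq:costate}
\tilde y_t=\beta_t+J_{t+1}\zeta_{t+1}=\tilde F_t^*\beta_{t-1}+Y_t\zeta_t.
\end{equation}
The second equality is \eqref{eq:split}. The first holds at $t=T-1$, because $J_T=0$ and $\tilde y_{T-1}=\tilde\Pi_{T-1}\beta_{T-1}=\beta_{T-1}$. If it holds at $t+1$, then \eqref{eq:coiso} gives
\[
\tilde y_t=\tilde G_t\tilde G_t^*\beta_t+\E_{t+1}\big[\tilde F_{t+1}(\tilde F_{t+1}^*\beta_t+Y_{t+1}\zeta_{t+1})\big]=\beta_t+J_{t+1}\zeta_{t+1}.
\]
This proves \eqref{eq:costate}, and consequently
\[
\tau_t=\E_t[\tilde H_t\tilde F_t^*]\,\beta_{t-1}+\E_t[\tilde H_tY_t]\,\zeta_t.
\]
Fix any strictly causal policy and any realization of the plant. Both $v_t$ and $\beta_{t-1}$ are functions of $\chi_0,\dots,\chi_{t-1}$, and so are independent of $\zeta_t$. Therefore
\[
\E_{\rm seed}\|v-\tau\|^2\ge\sum_{t<T}\E\big\|\E_t[\tilde H_tY_t]\big\|_F^2.
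\]
The right side does not depend on the policy. By \eqref{eq:cert} and \eqref{eq:energy}, it exceeds $(\gamma^2+\epsilon)\E_{\rm seed}\|w\|^2$ for some $\epsilon>0$. Hence no policy achieves $\gamma^2+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:upper} shows that every admissible $Z$ gives an upper bound on the value. Lemma~\ref{lem:lower}, applied with $\gamma^2$ equal to the value, shows that some admissible $Z$ attains it. If the value is zero, \eqref{eq:adm} forces $\tau=0$, so $v=0$ is optimal. Theorem~\ref{th:bench} transfers these statements to Problem~\ref{prob:control}.
\end{proof}

\subsection{The Hankel gap (Theorem~\ref{th:gap})}
\begin{proof}
\emph{The upper bound.} We use the classical dyadic decomposition of a triangular matrix \cite{KP}. The block of $w\mapsto\tau$ that maps $w_t$ to $\tau_s$ vanishes unless $s\le t<T$. Split this triangle into its diagonal and $\lceil\log_2T\rceil$ layers of dyadic rectangles. Within the diagonal or one layer, the pieces have disjoint rows and columns. Each piece lies in a corner $\{s\le t_0\le t\}$, so its squared norm is at most $\hank$. The triangle inequality gives the bound, with $v=0$.

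\emph{The system.} Let $e_0,\dots,e_{T-1}$ be independent and uniform on $\{\pm1\}^{2T}$, and let $\cF_t$ be generated by the $e_s$ with $s<t$. Put $c_k=1/(k+1)$. The state consists of $T$ blocks of size $2T$, indexed from $0$, and $w_t$ is scalar. Define
\[
(Fy)_k=\tfrac12y_{k+1}\ \ (\text{with }y_T=0),\qquad Hy=\tfrac12y_0,\qquad(G_t)_k=2^{k+1}c_ke_t\ \ (t<T),
\]
and $G_t=0$ for $t\ge T$. This triple comes from the plant
\[
B_u=-H^*,\quad R=\tfrac34I,\quad K=R^{-1}B_u^*F^*,\quad A=F^*+B_uK,\quad Q=I-FF^*-K^*RK,\quad B_{w,t}=G_t.
\]
Indeed, $Q\succeq\frac23I$, and \eqref{eq:ric} holds with $P=I$ and $S=I$. By \eqref{eq:tau},
\[
\tau_s=\sum_{t=s}^{T-1}c_{t-s}\,\E_s[e_tw_t].
\]

\emph{The regret is large.} Draw a seed $\zeta\sim\mathcal N(0,I_{2T})$, and let $w_t=e_t^*\zeta$ for $t<T$ and $w_t=0$ afterwards. The average energy is $2T^2$. Moreover $\tau_s=h_{T-s}\zeta$, where $h_j=1+\dots+1/j$. At time $s$ the controller has seen at most $s$ linear functionals of $\zeta$, so the conditional covariance of $\zeta$ has trace at least $2T-s\ge T$. Hence
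\[
\regret\ge\frac1{2T}\sum_{j=1}^Th_j^2\ge\frac14\ln^2(T/2).
\]

\emph{The Hankel bound is small.} Split any disturbance into $w_t'=w_t1_{\{\sigma<t\}}$ and $w_t''=w_t1_{\{\sigma=t\}}$, with outputs $\tau'$ and $\tau''$. Since $\{\sigma<t\}\in\cF_t$, the vector $m_t=\E_t[e_tw_t']$ vanishes for $t\le\sigma$. Bessel's inequality gives $|m_t|^2\le\E_t|w_t'|^2$. By Jensen's inequality, and then Hilbert's inequality on each path,
\[
\E\sum_{s\le\sigma}|\tau_s'|^2\le\E\sum_{s\le\sigma}\Big|\sum_{\sigma<t<T}c_{t-s}m_t\Big|^2\le\pi^2\|w'\|^2.
\]
For $w''$, fix $s$ and let $q_t=\Pr(\sigma=t\mid\cF_s)$. Every $\cF_s$-measurable unit vector $a$ has $\E_s(a^*e_t)^4\le3$ for $t\ge s$. Also $\sum_tq_t\le1$ and $\sum_kc_k^{4/3}\le4$. Two applications of H\"older's inequality with exponents $(4,4,2)$ give
\[
|\tau_s''|\le3^{1/4}\sum_{t\ge s}c_{t-s}\,q_t^{1/4}\big(\E_s|w_t''|^2\big)^{1/2}\le12^{1/4}\Big(\sum_{t\ge s}c_{t-s}^{4/3}\,\E_s|w_t''|^2\Big)^{1/2}.
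\]
Thus $\|\tau''\|^2\le8\sqrt3\,\|w''\|^2$. Since $\|w\|^2=\|w'\|^2+\|w''\|^2$, we obtain $\hank\le\pi^2+8\sqrt3<24$.
\end{proof}

\subsection{Markov jump systems (Theorem~\ref{th:markov})}
\begin{proof}
(a) A feasible point of the $k$-th program becomes an admissible sequence once we fix a possible past for each value of $\theta_0$. Hence $\regret\le\gamma_k^2$.

Conversely, let $Z_t(\theta_0,\dots,\theta_{t+1})$ attain $\gamma^2=\regret$ in \eqref{eq:main}. Restart it at time $s$ by setting $Z_t^{(s)}=Z_{t-s}(\theta_s,\dots,\theta_{t+1})$ and $Z_{s-1}^{(s)}=0$. Define
\[
\bar Z_t=\frac1k\sum_{s=t-k+1}^tZ_t^{(s)},\qquad\hat Z_t=\bar Z_t+\frac{\gamma^2r}{k}P_{t+1}^{-1},\qquad r=\frac{a\rho}{1-\rho}.
\]
Both are fixed functions of $(\theta_{t-k+1},\dots,\theta_{t+1})$. Take a test vector $y$ and let $g=\E_t[F_ty]$. Averaging \eqref{eq:adm} over the $k$ restarts gives
\[
|\E_t[H_ty]|^2+|g|^2_{\bar Z_{t-1}}\le\E_t|y|^2_{\bar Z_t}+\tfrac1k|g|^2_{Z_{t-1}^{(t-k)}}.
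\]
Since $g$ lies in the range of $\Pi_{t-1}$, the last term is at most $\frac{\gamma^2}{k}|g|^2_{\Pi_{t-1}^\dagger}\le\frac{\gamma^2a}{k}|g|^2_{P_t^{-1}}$. By Theorem~\ref{th:bench} and Cauchy--Schwarz, $|g|^2_{P_t^{-1}}\le\rho\,\E_t|y|^2_{P_{t+1}^{-1}}$. As $(a+r)\rho=r$, it follows that $\hat Z$ satisfies \eqref{eq:adm}. Finally, $\lmax(\hat Z_t\Pi_t)\le\gamma^2(1+rb/k)$.

If $n=1$, let $Z_{ij}$ be the supremum of $Z_t$ over all times and histories with $(\theta_t,\theta_{t+1})=(i,j)$. Set it to zero if $\Pi_t=0$ on this transition. Substituting these values on the right of \eqref{eq:adm} preserves the inequality, and we can then take the supremum over $Z_{t-1}$ on the left. Hence $\gamma_1^2\le\gamma^2$.

(b) For deterministic $w$, the vector $y_t$ is a function of $(\theta_t,\theta_{t+1})$. The array $\mathbf y_t$ of its values obeys $\mathbf y_t=\mathbf Gw_t+\mathbf F\mathbf y_{t+1}$, and $\mathbf F$ is stable by \eqref{eq:stable}. On the event $\theta_t=i$ we have $\tau_t=\mu_i^{-1/2}(\mathbf H\mathbf y_t)_i$. For a policy with finite regret, put $(\mathbf v_t)_i=\sqrt{\mu_i}\,\E[v_t\mid\theta_t=i]$. This depends only on $w_0,\dots,w_{t-1}$, and Jensen's inequality gives
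\[
\E|v_t-\tau_t|^2\ge|\mathbf v_t-\mathbf H\mathbf y_t|^2.
\]
Equality holds if $v_t$ depends on the chain only through $\theta_t$. The problem is therefore the deterministic instance of Problem~\ref{prob:nehari} with the triple $(\mathbf F,\mathbf G,\mathbf H)$, and Corollary~\ref{cor:det} applies.
\end{proof}

\section{Conclusions}\label{sec:conc}
The regret-optimal controller of \cite{SLGH} keeps its structure when the dynamics are random. It is linear, it adds an $n$-th order filter to the LQR law, and its regret is given by an eigenvalue of a product of Gramians. One Gramian, however, becomes a design variable, and the Hankel norm no longer gives the answer. In general \eqref{eq:main} is an infinite-dimensional convex program, and the programs of Theorem~\ref{th:markov}(a) can grow exponentially with $k$. We do not know whether the optimum can be computed efficiently for general Markov jump systems. Benchmarks that also foresee the system matrices, as in \cite{martin}, are not treated here.

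\begin{thebibliography}{99}
\bibitem{bismut} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol.~14, 1976.
\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, ``Stochastic $H^\infty$,'' \emph{SIAM J. Control Optim.}, vol.~36, 1998.
\bibitem{SLGH} O. Sabag, S. Lale, G. Goel, and B. Hassibi, ``Regret-optimal LQR control,'' arXiv:2105.01244, 2021.
\bibitem{nehari} Z. Nehari, ``On bounded bilinear forms,'' \emph{Ann. of Math.}, vol.~65, 1957.
\bibitem{GH} G. Goel and B. Hassibi, ``Regret-optimal estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, 2023.
\bibitem{CR} O. Sabag, S. Lale, and B. Hassibi, ``Optimal competitive-ratio control,'' arXiv:2206.01782, 2022.
\bibitem{PO} J. Hajar, O. Sabag, and B. Hassibi, ``Regret-optimal control under partial observability,'' in \emph{Proc. American Control Conf.}, 2024.
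\bibitem{preview} J. Liu and P. Seiler, ``Regret of $H_\infty$ preview controllers,'' arXiv:2602.01420, 2026.
\bibitem{finite} Y. Polatov and O. Sabag, ``Regret-optimal control for finite-state systems,'' arXiv:2604.23760, 2026.
\bibitem{LS} J. Liu and P. Seiler, ``Robust regret optimal control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~34, no.~7, 2024.
\bibitem{martin} A. Martin, L. Furieri, F. D\"orfler, J. Lygeros, and G. Ferrari-Trecate, ``Regret optimal control for uncertain stochastic systems,'' \emph{European J. Control}, 2024.
\bibitem{FB} L.-B. Fiechtner and J. Blanchet, ``Distributionally robust regret optimal LQR with common stage-law ambiguity,'' arXiv:2604.06158, 2026.
\bibitem{BDR} P. Benner, T. Damm, and Y. R. Rodriguez Cruz, ``Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
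\bibitem{arveson} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{DV} P. Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{DP} K. R. Davidson and S. C. Power, ``Failure of the distance formula,'' \emph{J. London Math. Soc.}, vol.~32, 1985.
\bibitem{LD} J.-W. Lee and G. E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.
\bibitem{GBR} A. Gattami, B. Bernhardsson, and A. Rantzer, ``Robust team decision theory,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\end{thebibliography}

\appendices
\section{The Benchmark Controller (Theorem~\ref{th:bench})}\label{app:bench}
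\begin{proof}
The standing assumptions make $S_t^{\pm1}$ and $K_t$ bounded, which gives the first two bounds in \eqref{eq:stable}. The recursion \eqref{eq:ric} can be written as
\[
P_t=Q_t+K_t^*R_tK_t+\E_t[F_tP_{t+1}F_t^*].
\]
Since $P_t$ and $Q_t^{-1}$ are bounded, $\E_t[F_tP_{t+1}F_t^*]\preceq\rho P_t$ for some $\rho<1$. Iterating and using $P_t\succeq Q_t$ gives the third bound.

Let $z_t=A_tx_t+B_{u,t}u_t=F_t^*x_t-H_t^*v_t$, so that $x_{t+1}=z_t+B_{w,t}w_t$. If the cost is finite, then $x$, $u$ and $v$ have finite norm. Conversely, if $\|v\|<\infty$, then \eqref{eq:stable} gives $\|x\|<\infty$ and the cost is finite. We may therefore assume that all these norms are finite. By \eqref{eq:ric},
\[
|x_t|^2_{Q_t}+|u_t|^2_{R_t}=|x_t|^2_{P_t}+|v_t|^2-\E_t|z_t|^2_{P_{t+1}}.
\]
Summing and using $x_0=0$,
\[
\cost(u;w)=\E\sum_t\big(|v_t|^2+2z_t^*G_tw_t+|B_{w,t}w_t|^2_{P_{t+1}}\big).
\]
With $g_t=\E_t[F_ty_t]$ we have $G_tw_t=y_t-g_{t+1}$, so
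\[
\E[z_t^*G_tw_t]=\E\big[x_t^*g_t-x_{t+1}^*g_{t+1}-v_t^*\tau_t+(B_{w,t}w_t)^*g_{t+1}\big].
\]
The first two terms telescope to zero. Hence $\cost(u;w)$ equals $\|v-\tau\|^2$ plus a quantity that depends only on $w$. The benchmark may choose $v=\tau$, so that quantity is $\opt(w)$.
\end{proof}
\end{document}
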